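\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Ot}{\widetilde O}
\newcommand{\E}{\mathbb{E}}

\title{Spherical Convex Hull Membership:\\
Complexity of a Sampled Weighted-Pivot Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ unit vectors in $\mathbb{R}^m$, we seek either a point of their
convex hull within $\varepsilon$ of the origin or a hyperplane strictly
separating them from it. Kalantari's hybrid method does this with
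$O(\sqrt{\log n}/\varepsilon)$ matrix--vector products. For input size $N$,
counted in nonzero entries, Karmarkar, O'Carroll, and Sidford find a
separator in $\Ot(N\varepsilon^{-2/3}+\varepsilon^{-2})$ operations, and the
exponent $2/3$ is optimal for methods that see the input only through such
products. We give a sampled weighted-pivot method (SWP) with expected work
$\Ot(N\varepsilon^{-2/5}+\varepsilon^{-c})$, where $c$ is an absolute
constant. The bound holds in every dimension and for every sparsity
pattern. The answer is always correct, and it also determines the squared
distance to the hull within $\varepsilon^2$. The method samples the rare
coordinates, controls the frequent ones with an ellipsoid, and follows
proximal paths that are short in both senses. A deterministic safeguard
preserves the worst-case work bound of the hybrid.
\end{abstract}

\section{Introduction}
Let $S$ consist of $n\geq2$ unit vectors $v_1,\ldots,v_n\in\mathbb{R}^m$,
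and let $V$ be the matrix having them as columns. Spherical convex hull
membership is the question whether
\begin{equation}\label{eq:chm}
 0\in\conv(S).
\end{equation}
For a tolerance $0<\varepsilon<1$, two kinds of answer are accepted. An
\emph{approximate point} is given by coefficients $x$ in the unit simplex
$\Delta_n$ with $\norm{Vx}\leq\varepsilon$. A \emph{strict separator} $u$
satisfies $\min_i v_i^Tu>0$. Put
\[
 N=n+\nnz(V),\qquad d_*=\operatorname{dist}(0,\conv(S)),
\]
where $\nnz$ counts nonzero entries. After deleting zero rows of $V$ we
have $m\leq N\leq2mn$. The symbol $\norm\cdot$ denotes the Euclidean or
operator norm, and $\Ot$ hides powers of $\log(N/\varepsilon)$. Our proofs
use only $\norm{v_i}\leq1$.

The Triangle Algorithm \cite{Kalantari2015} finds one of the two answers in
$O(\varepsilon^{-2})$ scans of the input. Kalantari
\cite[Theorem~6.2]{Kalantari2026} combines it with Wolfe's correction and
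with the Nemirovski weighted-pivot method (NWP), a form of Mirror-Prox
\cite{Nemirovski2004}. This hybrid uses $O(\sqrt{\log n}/\varepsilon)$
products by $V$ or $V^T$ and $O(mn\sqrt{\log n}/\varepsilon)$ arithmetic
operations. Karmarkar, O'Carroll, and Sidford reduce the number of products
to $\Ot(\varepsilon^{-2/3})$ \cite{KOS2026a}. They also give a randomized
algorithm that maximizes the margin to within $\varepsilon$ in
$\Ot(N\varepsilon^{-2/3}+\varepsilon^{-2})$ operations
\cite[Theorem~1.3]{KOS2026b}. The product count is optimal up to logarithms
for deterministic methods \cite{KornowskiShamir}, and \cite{WuFang2026}
extends the lower bound to randomized methods for the associated matrix
game. A smaller exponent therefore requires access to individual entries.

We prove that, with such access, the expected work can be reduced to
\begin{equation}\label{eq:main}
 \Ot\bigl(N\varepsilon^{-2/5}+\varepsilon^{-c}\bigr)
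\end{equation}
for an absolute constant $c$ (Theorem~\ref{thm:main}). To our knowledge,
this is the first bound of the form
$\Ot(N\varepsilon^{-a})+\operatorname{poly}(1/\varepsilon)$ with $a<2/3$
that is valid for all inputs.

The sampled weighted-pivot method (SWP) takes about $R=\varepsilon^{-2/5}$
proximal steps on a barrier potential. Each step is computed by sampling
input points. The main expense is noticing which points have gained weight,
and we show that $\Ot(1)$ scans per step suffice for this on average.
Motion in the rare coordinates can be followed by sampling coordinates.
Motion in the $R^2$ most frequent coordinates can be bounded by an
ellipsoid. The difficulty is that the two motions can cancel, so that the
barrier controls neither of them separately. We resolve this by tilting the
ellipsoid into the rare coordinates and by adding a regularizer that keeps
the path short in the ellipsoid's norm.

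\paragraph{Relation to established methods.}
The closest work is \cite{KOS2026b} and the method of Carmon, Jambulapati,
Jin, and Sidford \cite{CJJS2024}. Both build on ball acceleration
\cite{Ball2020}. The latter samples from approximate softmax weights and
maintains the scores at several time scales. Dyadic tracking of slacks is
also used for tall dense linear programs \cite{BLSS2020,BLLSSSW2021}. We
borrow both devices. Coordinate sampling for margin problems is due to
Clarkson, Hazan, and Woodruff \cite{CHW2012}, and \cite{CJST2020} exploits
uniform row and column sparsity. Sampling from an implicit linear
combination follows Tang \cite{Tang2019}. Splitting indices by frequency is
familiar from sparse matrix multiplication \cite{YusterZwick2005}. Our
ellipsoid solves a determinant problem of the kind introduced by Lewis
\cite{Lewis1978}, and it plays the part that leverage scores play in
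\cite{LeeSidford2015}. The outer iteration is the classical proximal point
method \cite{Rockafellar1976}. The new elements are the tilted ellipsoid,
the regularized paths, and the amortization that joins them.

\paragraph{Scope.}
SWP is randomized, although its answers are always correct. The constant
$c$ is large and we have not optimized it. The gain over previous
randomized methods concerns sparse inputs that are large relative to
$1/\varepsilon$; Table~\ref{tab:guarantees} lists the competing bounds. We
report no experiments.

\paragraph{Work model and organization.}
As in \cite{Kalantari2026}, arithmetic is exact and scalar exponentials and
logarithms cost one operation. So does drawing a uniform number from
$[0,1]$. The nonzero entries of $V$ are listed by row and by column.
Section~\ref{sec:potential} analyzes the proximal iteration.
Section~\ref{sec:frames} shows how to estimate all scores in less than a
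scan, and Section~\ref{sec:path} uses this to follow a path.
Section~\ref{sec:swp} assembles the method, and
Section~\ref{sec:conclusions} concludes. Two standard sampling lemmas are
proved in Appendix~\ref{sec:sampling}.

\section{A barrier potential: certificates and amortized progress}
\label{sec:potential}
Fix a large absolute constant $C_0$ and set
\[
 R=\left\lceil C_0\,\varepsilon^{-2/5}\log(2N/\varepsilon)\right\rceil,
 \qquad h=R^2,\qquad \ell=\log(NR).
\]
Constants in bounds written in terms of $R$ and $\ell$ do not depend on
$C_0$. We may thus assume that $1/\ell$, $\ell/R$, and
$\ell^2/(\varepsilon^2R^5)$ are below any required constant.

Put $a_i=(v_i,1)$, $N_i=\nnz(a_i)$, and $\pi_i=N_i/N$. Then
$\norm{a_i}^2\leq2$ and $\sum_i\pi_i=1$. The \emph{scores} of a vector
$z=(u,b)\in\mathbb{R}^m\times\mathbb{R}$ are the numbers $a_i^Tz$. For
$0<\lambda\leq1$ define
\[
 \phi(s)=\begin{cases}e^{-s}-1,&s\leq0,\\-\log(1+s),&s\geq0,\end{cases}
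 \qquad
 \Phi(z)=b+\frac\lambda2\norm u^2+\sum_i\pi_i\phi(a_i^Tz).
\]
With the positive weights $w_i(z)=-\pi_i\phi'(a_i^Tz)$, the gradient of
$\Phi$ is
\begin{equation}\label{eq:gradient}
 g(z)=\bigl(\lambda u-Vw(z),\ 1-\mathbf 1^Tw(z)\bigr).
\end{equation}
Let $\sigma(s)=1+\max\{s,0\}$ and $\sigma_i(z)=\sigma(a_i^Tz)$. The
function $\phi$ is twice continuously differentiable, and
$\sigma^{-2}\leq\phi''\leq-\phi'$. Hence $\log(-\phi')$ is $1$-Lipschitz and
$\norm{\nabla^2\Phi(z)}\leq1+2\cdot\mathbf 1^Tw(z)$. Since
$\mathbf 1^Tw(z)\leq1+\norm{g(z)}$, it follows that
\begin{equation}\label{eq:lipschitz}
 \norm{g(z')-g(z)}=O\bigl(1+\norm{g(z)}\bigr)\norm{z'-z}
 \qquad\text{if }\norm{z'-z}\leq1.
\end{equation}

\subsection{Certificates}
Write $F_\lambda(u)=\frac\lambda2\norm u^2-\min_iv_i^Tu$.

\begin{lemma}[Small gradients give certificates]\label{lem:certificate}
Every $z=(u,b)$ satisfies
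\begin{equation}\label{eq:lower}
 \Phi(z)\geq-\frac{d_*^2}{2\lambda}-\log N-\log(1+2\norm z).
\end{equation}
If $\norm{g(z)}\leq\sqrt\lambda/2$, then $x=w(z)/\mathbf 1^Tw(z)$ satisfies
\begin{equation}\label{eq:gap}
 \lambda\norm u\leq2,\qquad
 F_\lambda(u)+\frac{\norm{Vx}^2}{2\lambda}\leq\ell.
\end{equation}
\end{lemma}
\begin{proof}
Let $s_i=a_i^Tz$, and let $s_j$ be the smallest score. Then
$\Phi(z)=F_\lambda(u)+s_j+\sum_i\pi_i\phi(s_i)$. We have
$F_\lambda(u)\geq\frac\lambda2\norm u^2-d_*\norm u\geq-d_*^2/(2\lambda)$.
Also $s+\pi_j\phi(s)\geq\log\pi_j\geq-\log N$ for all $s$, and
$\phi(s_i)\geq-\log(1+2\norm z)$ for all $i$. This proves \eqref{eq:lower}.

Suppose the gradient is small, and put $p=Vx$. By \eqref{eq:gradient},
$\frac12\leq\mathbf 1^Tw\leq\frac32$ and
$\norm{\lambda u-p}\leq2\norm{g(z)}\leq\sqrt\lambda$. In particular
$\lambda\norm u\leq2$. From $w_is_i\leq\pi_i$ we get $\sum_ix_is_i\leq2$,
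and from $w_j\leq\frac32$ we get $s_j\geq-\log(3N/2)$. Therefore
\[
 F_\lambda(u)+\frac{\norm p^2}{2\lambda}
 =\sum_ix_is_i-s_j+\frac{\norm{\lambda u-p}^2}{2\lambda}
 \leq\log N+3\leq\ell.\qedhere
\]
\end{proof}

\subsection{Proximal steps}
We measure relative changes of scores by $\rho(\xi)=\xi-\log(1+\xi)$,
$\xi\geq0$. This function is convex and increasing. It satisfies
$\rho(\xi)\leq\xi^2/2$ and $\xi\leq2\rho(\xi)+1$, and
$\rho(\xi)\geq\xi^2/4$ on $[0,1]$. Since $t\mapsto\rho(\sqrt t)$ is concave
and vanishes at zero,
\begin{equation}\label{eq:rho}
 \rho\bigl(\sqrt{\xi^2+\xi'^2}\bigr)\leq\rho(\xi)+\rho(\xi'),
 \qquad \rho(t\xi)\leq t^2\rho(\xi)\quad(t\geq1).
\end{equation}
In particular $\rho(\xi+\xi')\leq2\rho(\xi)+2\rho(\xi')$. Define
\[
 B_z(y)=\sum_i\pi_i\,\rho\!\left(\frac{|a_i^Ty|}{\sigma_i(z)}\right),
 \qquad D(z',z)=\Phi(z')-\Phi(z)-g(z)^T(z'-z).
\]
Integrating $\phi''(s+t)\geq(\sigma(s)+|t|)^{-2}$ twice gives
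\begin{equation}\label{eq:bregman}
 B_z(y)\leq D(z+y,z).
\end{equation}

The step sizes are $\eta_k=(1+1/R)^k/R$ for $0\leq k\leq K$, where $K$ is
the last index with $\eta_K\leq h^2$. Thus $K=O(R\ell)$ and
$R^5-1\leq\sum_{k\leq K}\eta_k\leq2R^5$. Given an iterate $z_k$, let $z_k^*$
minimize
\[
 f_k(z)=\Phi(z)+\frac{\norm{z-z_k}^2}{2\eta_k}.
\]
Write $g_k=g(z_k)$ and $g_k^*=g(z_k^*)$. The exact step is
$z_k^*-z_k=-\eta_kg_k^*$, and we predict it by $\delta_k=-\eta_kg_k$.
Because $D(z_k^*,z_k)+D(z_k,z_k^*)=\eta_k(g_k-g_k^*)^Tg_k^*$, we have the
identity
\begin{equation}\label{eq:gamma}
 \Gamma_k:=\frac{\eta_k}2\bigl(\norm{g_k}^2-\norm{g_k^*}^2\bigr)
 =D(z_k^*,z_k)+D(z_k,z_k^*)+\frac{\norm{z_k^*-z_k-\delta_k}^2}{2\eta_k}.
\end{equation}
Step $k$ will cost about $G_k=1+h\Gamma_k+hB_{z_k}(\delta_k)$ scans. The
next lemma bounds the sum of these costs.

\begin{lemma}[Amortized proximal progress]\label{lem:amortized}
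Let $\lambda\geq\varepsilon^2/(4\ell)$, and suppose
\begin{equation}\label{eq:start}
 \norm{g_0}\leq4,\qquad\norm{z_0}\leq R^5,\qquad
 \Phi(z_0)\leq2\ell-\frac{d_*^2}{2\lambda}.
\end{equation}
Suppose also that $\|z_{j+1}-z_j^*\|\leq R^{-10}$ for all $j<k$. If
$k\leq K$, then
\[
 \norm{g_k}\leq5,\qquad\norm{\delta_k}\leq\ell h,\qquad
 \sum_{j\leq k}G_j=O(R\ell).
\]
If $k=K+1$, then $\norm{g_j}\leq\sqrt\lambda/2$ for some $j\leq k$.
\end{lemma}
\begin{proof}
Identity~\eqref{eq:gamma} gives $\|g_j^*\|\leq\norm{g_j}$. Induction with
\eqref{eq:lipschitz} then gives $\|g_{j+1}-g_j^*\|=O(R^{-10})$,
$\norm{g_j}\leq5$, and $\norm{z_j}=O(R^5)$. By convexity,
$\Phi(z_j^*)\leq\Phi(z_j)-\eta_j\|g_j^*\|^2$. Hence
$\Phi(z_{j+1})\leq\Phi(z_j)-\eta_j\norm{g_{j+1}}^2+O(R^{-6})$. Summing and
using \eqref{eq:lower} and \eqref{eq:start}, we obtain
\begin{equation}\label{eq:descent}
 \sum_{j<k}\eta_j\norm{g_{j+1}}^2=O(\ell).
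\end{equation}
For $k=K+1$, some $\norm{g_{j+1}}^2$ is therefore
$O(\ell/R^5)\leq\lambda/4$.

Now let $k\leq K$. We have $\norm{\delta_0}\leq4/R$. For $k\geq1$,
\eqref{eq:descent} gives
$\norm{\delta_k}^2\leq2h^2\eta_{k-1}\norm{g_k}^2=O(\ell h^2)$. Since
$\eta_{j+1}-\eta_j=\eta_j/R$, summation by parts yields
\[
 2\sum_{j\leq k}\Gamma_j
 \leq\eta_0\norm{g_0}^2+\frac1R\sum_{j<k}\eta_j\norm{g_{j+1}}^2+O(KR^{-6})
 =O(\ell/R).
\]
It remains to bound $B_{z_j}(\delta_j)$. For $j=0$ it is at most
$\norm{\delta_0}^2\leq16/h$. For $j\geq1$, the vector $\delta_j$ is within
$O(R^{-6})$ of $(1+1/R)(z_{j-1}^*-z_{j-1})$, and
$\sigma_i(z_j)\geq\sigma_i(z_{j-1}^*)/2$. By
\eqref{eq:rho}--\eqref{eq:gamma},
\[
 B_{z_j}(\delta_j)\leq32B_{z_{j-1}^*}(z_{j-1}-z_{j-1}^*)+O(R^{-12})
 \leq32\Gamma_{j-1}+O(R^{-12}).
\]
Thus $\sum_{j\leq k}G_j=O(K+h\ell/R)=O(R\ell)$.
\end{proof}

\section{Frequent and rare coordinates}
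\label{sec:frames}
Each randomized routine below has an accuracy guarantee that fails,
conditionally on the past, with probability at most $R^{-20}$. Until
Theorem~\ref{thm:main} we assume that no guarantee has failed. Expected
costs refer to the computation stopped at the first failure.

\subsection{Sampling from implicit vectors}
Between scans we cannot afford to write out vectors of length $m$. A
\emph{stored vector} is a normalized $a_i$, a coordinate vector, or one of
$O(1)$ explicitly computed unit vectors. With prefix sums and binary search,
$O(\ell)$ operations suffice to read an entry of a stored vector, or to draw
an index with probability equal to its squared entry. A vector is
\emph{compact} if it is given as a combination of $R^{O(1)}$ stored vectors
with coefficients of magnitude $R^{O(1)}$. After equal terms are merged, it
can be written out in $O(N)+R^{O(1)}$ operations.

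\begin{lemma}[Sparse estimates]\label{lem:sparse}
Given a compact $y$ and $\theta\geq R^{-O(1)}$, we can draw in $R^{O(1)}$
operations a vector $\hat y$, supported within the support of $y$, such that
\[
 \E\,\nnz(\hat y)\leq\frac{2\norm y^2}{\theta^2},\qquad
 \E\bigl(a^T\hat y-a^Ty\bigr)^2\leq\theta^2\norm a^2\quad\text{for all }a.
\]
\end{lemma}

By the Chebyshev and Hoeffding inequalities, the medians of $a_i^T\hat y$
over $O(\ell)$ independent copies are within $3\theta$ of $a_i^Ty$ for all
$i$ at once. We call them \emph{median estimates}. Once the copies are
drawn, the $i$th costs $\Ot(N_i)$. Similarly, $y^T\hat y$ estimates
$\norm y^2$ to any accuracy $R^{-O(1)}$.

\begin{lemma}[Sampled gradient steps]\label{lem:sgd}
Let $F$ be $\mu$-strongly convex on a closed convex set $\mathcal K$, with
$M$-Lipschitz gradient and minimizer $y^*$. Suppose that at each
$y\in\mathcal K$ we can draw $\hat g$ with $\norm{\hat g-\nabla F(y)}\leq M$
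and with bias below any prescribed $R^{-O(1)}$. Suppose that $M$, $1/\mu$,
$1/\zeta$, and the initial distance to $y^*$ are $R^{O(1)}$. Then $R^{O(1)}$
projected steps of a suitable size $\beta\leq1/M$ reach a point within
$\zeta$ of $y^*$, except with probability $R^{-20}$. All iterates stay
within $R^{O(1)}$ of $y^*$.
\end{lemma}

In both of our applications, $\hat g$ is the sum of $y$ times a scalar in
$[0,M]$ and $R^{O(1)}$ multiples of stored vectors. The projection changes
only $R^{O(1)}$ entries. A step therefore shrinks the old coefficients and
appends terms whose number and size are bounded independently of how $y$ is
represented. So the iterates are compact, and the whole run costs $R^{O(1)}$.

\subsection{A tilted ellipsoid}
Call the $h$ coordinates that are nonzero in the most vectors $a_i$
\emph{frequent}, adding zero coordinates if there are fewer than $h$. Any
other coordinate is \emph{rare} and occurs in at most $N/h$ of the $a_i$.
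Let $P$ be the matrix that restricts a vector to the frequent coordinates.

Fix an explicit point $z$, abbreviate $\sigma_i=\sigma_i(z)$, and put
\[
 C_z(y)=hB_z(y)+\frac{\norm y^2}{2h}.
\]
For matrices $Z$ with $h$ columns, define
\begin{equation}\label{eq:frame}
 \Psi(Z)=h\sum_i\pi_i\,\rho\!\left(\frac{\norm{Z^Ta_i}}{\sigma_i}\right)
 +\frac{\norm Z_F^2}{2h}-\log|\det PZ|.
\end{equation}
This function tends to infinity as $\norm Z_F\to\infty$ or $\det PZ\to0$,
so it has a minimum. A \emph{frame} at $z$ is a matrix with
$\Psi(Z)\leq\min\Psi+1$. The ellipsoid $\{Z\alpha:\norm\alpha\leq1\}$ is
rewarded only for its volume in the frequent coordinates, but it may use the
rare coordinates to cancel scores.

\begin{lemma}[Properties and cost of a frame]\label{lem:frame}
Let $Z$ be a frame and $A=(PZ)^{-1}P$. Then
\begin{gather}
 \sum_i\pi_i\frac{\norm{Z^Ta_i}}{\sigma_i}\leq5,\qquad
 \norm Z\leq3R,\qquad\norm A\leq11R,\label{eq:frame-size}\\
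 \min\{\norm{Ay},\norm{Ay}^2\}\leq e^4C_z(y)\quad\text{for all }y.
 \label{eq:frame-cover}
\end{gather}
A frame with compact columns can be computed in $O(N)+R^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Let $\Psi_0$ be the sum of the first two terms in \eqref{eq:frame}. By
convexity $\Psi_0(Z/2)\leq\Psi_0(Z)/2$. Comparing $Z$ with $Z/2$ gives
$\Psi_0(Z)\leq2h\log2+2\leq2h$. The first bound now follows from
$\xi\leq2\rho(\xi)+1$. For a unit vector $\alpha$, comparing $Z$ with
$Z(I-\alpha\alpha^T/2)$ gives $3\norm{Z\alpha}^2/(8h)\leq1+\log2$. Hence
$\norm Z\leq3R$.

Given $y$, let the $h$ columns of $U$ be an orthonormal basis of the row
space of $P[Z,y]$, and put $Z'=[Z,y]U$. By \eqref{eq:rho},
$\Psi_0(Z')\leq\Psi_0(Z)+C_z(y)$. Moreover,
\[
 (\det PZ')^2=\det\bigl(PZZ^TP^T+Pyy^TP^T\bigr)
 =(\det PZ)^2\bigl(1+\norm{Ay}^2\bigr).
\]
Thus $\frac12\log(1+\norm{Ay}^2)\leq C_z(y)+1$, and $C_z(y)\leq1$ implies
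$\norm{Ay}\leq e^2$. For a general $y\ne0$ write $C=C_z(y)$. If $C\leq1$,
then $C_z(y/\sqrt C)\leq1$ by \eqref{eq:rho}. If $C\geq1$, then
$C_z(y/C)\leq1$ by convexity. These two cases prove
\eqref{eq:frame-cover}. Since $C_z(y)\leq2h\norm y^2$, we also get
$\norm A\leq e^2\sqrt{2h}\leq11R$.

To compute a frame, note that $\Psi$ is invariant under orthogonal
multiplication on the right. Some minimizer therefore has $PZ$ lower
triangular with positive diagonal. Its diagonal entries are at least
$1/(11R)$, by the bound on $\norm A$. Let $\mathcal K$ be the set of
matrices with these properties. On $\mathcal K$ the function $\Psi$ is
$(1/h)$-strongly convex with $R^{O(1)}$-Lipschitz gradient, and projection
onto $\mathcal K$ acts entrywise on $PZ$. The gradient of the first term of
\eqref{eq:frame} is the mean, for $i$ drawn from $\pi$, of
\[
 \frac h{\sigma_i}\,a_i\frac{\xi^T}{1+\norm\xi},\qquad
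 \xi=Z^Ta_i/\sigma_i.
\]
The map $\xi\mapsto\xi/(1+\norm\xi)$ is bounded and $1$-Lipschitz.
Estimating $\xi$ by Lemma~\ref{lem:sparse} thus gives a bounded estimate
with bias as small as required. The other two terms are differentiated
exactly. Apply Lemma~\ref{lem:sgd} from $Z=P^T$, with $\zeta$ small enough
that the error in $\Psi$ is at most one.
\end{proof}

\subsection{Estimating all scores}
A frame defines the norm $|y|_Z=\norm{Ay}+\norm y/R$. Up to logarithms, it
bounds the fraction of a scan needed to estimate the scores of $y$.

\begin{lemma}[Score queries]\label{lem:query}
Let $Z$ be a frame with compact columns, and let $1\leq1/\gamma=O(\ell)$.
After $\Ot(N)+R^{O(1)}$ preprocessing, the following query has expected cost
$\Ot(N|y|_Z)+R^{O(1)}$. Given a compact $y$, list the nonzero entries of a
vector $\hat s$ with $|\hat s_i-a_i^Ty|\leq\gamma\sigma_i$ for all $i$.
\end{lemma}
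\begin{proof}
As in \cite{SpielmanSrivastava2011}, multiply $Z$ by $O(\ell)$ random sign
vectors, write out the results, and compute their scores. A random sign
projection to $O(\ell)$ dimensions preserves $n$ given norms within a factor
$\sqrt2$, with the required probability \cite{Achlioptas2003}. We obtain
numbers $\tau_i$ between $\norm{Z^Ta_i}/\sigma_i$ and twice that value. Sort
them.

Given $y$, compute $\alpha=Ay$. The indices with
$\tau_i\norm\alpha>\gamma/2$ form an end segment of the sorted list. By
\eqref{eq:frame-size}, their sizes $N_i$ sum to at most
$20N\norm\alpha/\gamma$. For them use median estimates of $a_i^Ty$ with
$\theta=\gamma/6$.

Every other index has $|a_i^TZ\alpha|\leq\gamma\sigma_i/2$. For these it
suffices to use median estimates for $y'=y-Z\alpha$, with the same $\theta$.
The vector $y'$ is compact, $Py'=0$, and
$\norm{y'}\leq\norm y+3R\norm\alpha$. Each copy $\hat y'$ is therefore
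supported on rare coordinates. We find all its nonzero scores by reading the
lists of those coordinates, whose total length has expectation at most
\[
 \min\left\{N,\frac Nh\cdot\frac{2\norm{y'}^2}{\theta^2}\right\}
 \leq\frac{2N\norm{y'}}{R\theta}=\Ot(N|y|_Z).\qedhere
\]
\end{proof}

\section{Following a regularized path}
\label{sec:path}
The curvature of $\Phi$ may weaken as scores grow, so $\Phi$ alone need not
keep a path short in the norm $|\cdot|_Z$. We add a regularizer for this
purpose. For a frame at $z$, define
\[
 \chi(\alpha)=\int_0^{\norm\alpha}\log(1+t)\,dt,\qquad
 r(y)=\frac{\chi(Ay)}{500\,\ell h}.
\]
The Hessian of $\chi$ is continuous, with eigenvalues $1/(1+\norm\alpha)$
and $\log(1+\norm\alpha)/\norm\alpha$. Therefore
\begin{equation}\label{eq:r-curvature}
 \frac{A^TA}{500\,\ell h\,(1+\norm{Ay})}\preceq\nabla^2r(y)\preceq I.
\end{equation}
If $\norm y\leq h$, then $\log(1+\norm{Ay})\leq4\ell$, so
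$\chi(Ay)\leq4\ell\min\{\norm{Ay},\norm{Ay}^2\}$. By
\eqref{eq:frame-cover},
\begin{equation}\label{eq:r-size}
 0\leq r(y)\leq\frac{C_z(y)}{2h}\qquad\text{if }\norm y\leq h.
\end{equation}

A path is specified by a step size $\eta\in[1/R,h^2]$ and explicit vectors
$z,\delta,q$, where $\delta=0$ or $q=0$. For $0\leq t\leq1$, let $y(t)$
minimize
\begin{equation}\label{eq:path}
 E_t(y)=D(z+t\delta+y,z)+t\,q^Ty+\frac{\norm y^2}{2\eta}+r(y).
\end{equation}
Let $\kappa(t)$ be the minimum value, and put $z(t)=z+t\delta+y(t)$. Then
$y(0)=0$ and $\kappa(0)=0$. Throughout this section we assume
\begin{equation}\label{eq:admissible}
 \norm{g(z)},\norm q\leq R^4,\qquad\norm\delta\leq\ell h,\qquad
 G:=1+h|\kappa(1)|+hB_z(\delta)\leq h.
\end{equation}

\begin{lemma}[Length of the path]\label{lem:length}
The path is continuously differentiable, with $\norm{\dot z(t)}\leq2R^8$ and
$\norm{g(z(t))}=R^{O(1)}$. With
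$L_i=\int_0^1|a_i^T\dot z(t)|/\sigma_i(z(t))\,dt$, we have
\begin{equation}\label{eq:lengths}
 \int_0^1|\dot y|_Z\,dt=\Ot(G),\qquad
 \int_0^1\norm{\dot z}\,dt=\Ot(h),\qquad
 \sum_i\pi_iL_i^2=\Ot(G/h).
\end{equation}
\end{lemma}
\begin{proof}
The minimizer is determined by
\begin{equation}\label{eq:stationary}
 g(z(t))-g(z)+tq+y(t)/\eta+\nabla r(y(t))=0.
\end{equation}
Put $H=\nabla^2\Phi(z(t))$ and $H'=I/\eta+\nabla^2r(y(t))$. The implicit
function theorem gives differentiability and $H\dot z+q+H'\dot y=0$. Let
$\omega(t)=\dot z^TH\dot z+\dot y^TH'\dot y$. Differentiating the minimum
value gives
\[
 \kappa'(t)=\delta^T\bigl(g(z(t))-g(z)\bigr)+q^Ty(t),\qquad
 \kappa''(t)=\delta^TH\dot z+q^T\dot y.
\]
If $q=0$, then $\kappa''=\omega=-\delta^TH'\dot y$, so
$\omega\leq\delta^TH'\delta$. If $\delta=0$, then
$-\kappa''=\omega=-q^T\dot y$, so $\omega\leq\eta\norm q^2$. In either case
$\omega\leq R^{12}$ and $\norm{\dot y}\leq\sqrt{\eta\omega}\leq R^8$. This
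bounds $\dot z$, and \eqref{eq:stationary} bounds $g(z(t))$.

Since $\kappa(0)=\kappa'(0)=0$, we have
$\int_0^1(1-t)\omega\,dt=|\kappa(1)|$. Apply the Cauchy--Schwarz inequality
on $[0,1-R^{-7}]$, and $\omega\leq R^{12}$ on the remaining interval. This
gives
\[
 L:=R\int_0^1\sqrt\omega\,dt\leq\sqrt{7\ell h|\kappa(1)|}+1=O(\sqrt{\ell G}).
\]
Hence $\int\norm{\dot y}\leq RL$, which proves the second estimate in
\eqref{eq:lengths}. Since $\phi''\geq\sigma^{-2}$, Minkowski's inequality
gives $(\sum_i\pi_iL_i^2)^{1/2}\leq L/R$, which proves the third. Finally,
let $\Lambda=\int\norm{A\dot y}$. Then $\norm{Ay(t)}\leq\Lambda$, and
\eqref{eq:r-curvature} gives $\Lambda^2\leq500\ell(1+\Lambda)L^2$. Thus
$\Lambda\leq1+500\ell L^2$, and $\int|\dot y|_Z\leq\Lambda+L=\Ot(G)$.
\end{proof}

\subsection{Algorithm}
To compute $y(t)$ by sampling, it is enough to know bounds
\begin{equation}\label{eq:envelope}
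 \bar w_i\geq w_i(z(t)),\qquad W=\sum_i\bar w_i=R^{O(1)}.
\end{equation}
Indeed, replace each term $\pi_i\phi$ in \eqref{eq:path} that depends on
$y$ by a function $\phi_i$ with derivative $\max\{\pi_i\phi',-\bar w_i\}$.
This derivative is nondecreasing, bounded in magnitude by $\bar w_i$, and
$\bar w_i$-Lipschitz. The new objective is $(1/\eta)$-strongly convex. Its
gradient still vanishes at $y(t)$, by \eqref{eq:envelope}. To estimate its
gradient at $y$, draw a \emph{pivot} $i$ with probability $\bar w_i/W$.
Estimate $s=a_i^T(z+t\delta+y)$ by $\hat s$, using Lemma~\ref{lem:sparse}.
The vector $W\phi_i'(\hat s)a_i/\bar w_i$ has norm at most $2W$, and its
bias is at most $2W\max_i\E|\hat s-s|$. The remaining terms of the gradient
are exact. They are multiples of $y$, $\delta$, $q$, $\sum_iw_i(z)a_i$, the
frequent coordinate vectors, and the last coordinate vector.
Lemma~\ref{lem:sgd}, started at zero, therefore yields a compact $\tilde y$
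within $\zeta=R^{-31}$ of $y(t)$ in $R^{O(1)}$ operations.

The following procedure maintains \eqref{eq:envelope} along the path. Put
$T=8R^8$, $\nu=\lceil\log_2(T+1)\rceil$, and $\gamma=1/(5\nu)$. As before,
$\sigma_i$ refers to the starting point $z$.
\begin{enumerate}
\item Compute the scores of $z$ and $\delta$, and preprocess the frame.
      \emph{Mark} each $i$ with $|a_i^T\delta|>\gamma\sigma_i$; marks are
      permanent. Set $t=j=0$, and let checkpoint $0$ have $t_0=0$ and
      $\tilde y_0=0$.
\item Put $\tilde z_j=z+t_j\delta+\tilde y_j$. For each marked $i$, take a
      median estimate $\bar s_i$ within $1$ of $a_i^T\tilde z_j$. Set
      $\bar w_i=e^7(\pi_i+w_i(z))$, and add $e^7\pi_i|\phi'(\bar s_i)|$ if
      $i$ is marked. Only the added part is recomputed at each checkpoint.
\item Increase $t$ by $1/T$ and compute $\tilde y$ as above. If $t=1$, write
      out $z+\delta+\tilde y$ and stop. Otherwise estimate
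      $\norm{z+t\delta+\tilde y-\tilde z_j}$ within $1/4$. Repeat this step
      if the estimate is less than $2$.
\item Increase $j$ and record the checkpoint $(t_j,\tilde y_j)=(t,\tilde y)$.
      Obtain $j'$ by changing the lowest binary one of $j$ to zero. Apply
      Lemma~\ref{lem:query} to $\tilde y_j-\tilde y_{j'}$, and mark every
      $i$ with $|\hat s_i|>3\gamma\sigma_i$. Return to Step~2.
\end{enumerate}

\subsection{Accuracy and complexity}
\begin{proposition}[Cost of one path]\label{prop:path}
Under \eqref{eq:admissible}, the procedure returns an explicit point within
$R^{-31}$ of $z(1)$ at expected cost $\Ot(NG)+R^{O(1)}$.
\end{proposition}
\begin{proof}
We first verify \eqref{eq:envelope}, by induction on $t$. The vector
$\tilde y_j$ is a sum of at most $\nu$ queried differences. If $i$ is
unmarked, each of them has $i$th score at most $4\gamma\sigma_i$ in
magnitude. Hence
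$|a_i^T(\tilde z_j-z)|\leq(4\nu+1)\gamma\sigma_i\leq\sigma_i$, and
$a_i^T\tilde z_j\geq\min\{a_i^Tz,0\}-1$. It follows that
$w_i(\tilde z_j)\leq e(\pi_i+w_i(z))$. If $i$ is marked, then
$\pi_i|\phi'(\bar s_i)|$ is within a factor $e$ of $w_i(\tilde z_j)$.

Consecutive grid points of the path are at most $1/4$ apart. Whenever Step~3
computes $\tilde y$, we therefore have $\norm{z(t)-\tilde z_j}\leq3$, and so
$w_i(z(t))\leq e^6w_i(\tilde z_j)\leq\bar w_i$. Also
$W=O(1+\norm{g(z)}+\norm{g(z(t_j))})=R^{O(1)}$. This proves
\eqref{eq:envelope} and the accuracy claim.

Step~1 and all executions of Step~3 cost $\Ot(N)+R^{O(1)}$. In Step~4, the
intervals $[t_{j'},t_j]$ with the same value of $j-j'$ have disjoint
interiors, and there are at most $\nu$ such values. By
\eqref{eq:frame-size} and \eqref{eq:lengths},
\[
 \sum_j|\tilde y_j-\tilde y_{j'}|_Z
 \leq\nu\int_0^1|\dot y|_Z\,dt+24RT\zeta=\Ot(G).
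\]
The queries thus cost $\Ot(NG)+R^{O(1)}$ in expectation.

For Step~2 we bound the total size of the marked points. Those marked in
Step~1 have $\pi$-mass at most $B_z(\delta)/\rho(\gamma)=\Ot(G/h)$. Suppose
$i$ is first marked in Step~4. Then
$|a_i^T(\tilde y_j-\tilde y_{j'})|>2\gamma\sigma_i$ and
$|a_i^T\delta|\leq\gamma\sigma_i$, so
$|a_i^T(z(t_j)-z(t_{j'}))|\geq\gamma\sigma_i/2$. At one of these two times
the score differs from $a_i^Tz$ by at least $\gamma\sigma_i/4$. Since
$\sigma$ is $1$-Lipschitz, $L_i\geq\log(1+\gamma/4)$. By
\eqref{eq:lengths}, these indices also have mass $\Ot(G/h)$. Each execution
of Step~2 therefore costs $\Ot(NG/h)+R^{O(1)}$. Finally, the points $z(t_j)$
at consecutive checkpoints are more than $1$ apart. By \eqref{eq:lengths}
there are $\Ot(h)$ checkpoints, which completes the proof.
\end{proof}

\section{The sampled weighted-pivot method and its safeguard}
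\label{sec:swp}
\subsection{Algorithm}
The regularizer moves the end of a path away from the proximal point. We
remove this error by following further paths. \emph{Proximal step} $k$ uses
$\eta=\eta_k$ and computes a new frame at the start of each path.
\begin{enumerate}
\item \emph{Predictor.} Follow the path with $z=z_k$, $\delta=\delta_k$,
      and $q=0$.
\item \emph{Correctors.} Repeat $\lceil25\log_2R\rceil$ times: let $z$ be
      the point last returned, and follow the path with $\delta=0$ and
      $q=\nabla f_k(z)$. The final point is $z_{k+1}$.
\end{enumerate}
SWP starts with $\lambda=1$ and $u=0$ and runs the following phases.
\begin{enumerate}[label=(\alph*)]
\item Set $z_0=(u,-\min_iv_i^Tu)$. Take proximal steps, computing each $g_k$
      exactly, until $\norm{g_k}\leq\sqrt\lambda/2$. Write this iterate as
      $(u,b)$, and put $x=w(z_k)/\mathbf 1^Tw(z_k)$.
\item If $\lambda\leq\varepsilon^2/(2\ell)$, return $x$ and $u$. Otherwise
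      halve $\lambda$, double $u$, and go to~(a).
\end{enumerate}

\subsection{Convergence and complexity}
\begin{lemma}[Cost of one proximal step]\label{lem:step}
Under the hypotheses of Lemma~\ref{lem:amortized} with $k\leq K$, proximal
step $k$ returns a point within $R^{-10}$ of $z_k^*$ at expected cost
$\Ot(NG_k)+R^{O(1)}$.
\end{lemma}
\begin{proof}
Write $f,\eta,z^*$ for $f_k,\eta_k,z_k^*$. By Lemma~\ref{lem:amortized} we
have $G_k=O(R\ell)$, so $3G_k\leq h$. Measure the error of a point by
\[
 Q(z)=\nabla f(z)^T(z-z^*)=D(z,z^*)+D(z^*,z)+\norm{z-z^*}^2/\eta.
\]
Convexity, \eqref{eq:bregman}, and $\eta\leq h^2$ give
\begin{equation}\label{eq:Q}
 f(z)-f(z^*)\leq Q(z),\qquad\norm{z-z^*}^2\leq h^2Q(z),\qquad
 C_z(z^*-z)\leq hQ(z).
\end{equation}
For both kinds of path, $E_1(y)$ equals $f(z+\delta+y)+r(y)$ up to an
additive constant. Put $y^*=z^*-z-\delta$. Then
$\nabla f(z(1))=-\nabla r(y(1))$, and convexity of $r$ gives
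\begin{equation}\label{eq:contraction}
 Q(z(1))=\nabla r(y(1))^T(y^*-y(1))\leq r(y^*).
\end{equation}

Suppose that \eqref{eq:admissible} holds, $\norm{y^*}\leq h$, and
$r(y^*)\leq1$. Then $\norm{z(1)-z^*}\leq h$ and $\norm{y(1)}\leq2h$. By
\eqref{eq:r-curvature}, $\norm{\nabla f(z(1))}\leq2h$. Since
$\norm{z(1)-z_k}/\eta\leq Rh+5$, we get $\norm{g(z(1))}=O(R^3)$. By
\eqref{eq:lipschitz} and Proposition~\ref{prop:path}, the returned point
$z^+$ satisfies
\begin{equation}\label{eq:returned}
 Q(z^+)\leq r(y^*)+R^{-25},\qquad\|g(z^+)\|,\ \|\nabla f(z^+)\|\leq R^4.
\end{equation}

For the predictor, \eqref{eq:gamma} gives
$\norm{y^*}^2\leq2\eta\Gamma_k\leq h^2$ and
\[
 C_z(y^*)\leq2hB_z(z^*-z)+2hB_z(\delta)+\frac{h\norm{y^*}^2}{2\eta}\leq2G_k.
\]
Thus $r(y^*)\leq G_k/h$ by \eqref{eq:r-size}, and
$0\leq\kappa(1)\leq E_1(y^*)\leq\Gamma_k+G_k/h$. Hence $G\leq2G_k$, and
\eqref{eq:admissible} follows from Lemma~\ref{lem:amortized}. By
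\eqref{eq:returned}, $Q(z^+)\leq2G_k/h$.

Now consider a corrector starting at a point with $Q(z)\leq2G_k/h$. By
\eqref{eq:Q} and \eqref{eq:r-size}, $\norm{y^*}\leq h$ and
$r(y^*)\leq Q(z)/2$. Also $0\geq\kappa(1)\geq f(z^*)-f(z)\geq-Q(z)$, so
$G\leq3G_k$. Together with \eqref{eq:returned} for the preceding path, this
gives \eqref{eq:admissible}. Consequently
\[
 Q(z^+)\leq Q(z)/2+R^{-25}\leq2G_k/h.
\]
After all correctors, $Q\leq R^{-24}$, and \eqref{eq:Q} gives the required
distance. Each of the $O(\ell)$ paths costs $\Ot(NG_k)+R^{O(1)}$.
\end{proof}

\begin{theorem}[Complexity of SWP for approximate membership or separation]
\label{thm:main}
There is an absolute constant $c$ such that, for every input and every
$0<\varepsilon<1$, SWP with restarts uses
\[
 \Ot\bigl(N\varepsilon^{-2/5}+\varepsilon^{-c}\bigr)
\]
arithmetic operations in expectation. It returns $x\in\Delta_n$ and a vector
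$u$ such that either $\norm{Vx}\leq\varepsilon$, or $u\neq0$ and
\begin{equation}\label{eq:margin}
 \min_i\frac{v_i^Tu}{\norm u}\geq\sqrt{\norm{Vx}^2-\varepsilon^2}>0.
\end{equation}
In both cases $\norm{Vx}^2\leq d_*^2+\varepsilon^2$.

When interleaved with NWP, the method returns an approximate point or a
strict separator within the same expected bound, and within
$O(N\sqrt{\log n}/\varepsilon)$ operations on every run.
\end{theorem}
\begin{proof}
The stopping test in (a) is exact. Any returned pair therefore satisfies
\eqref{eq:gap}, whatever the random choices. Suppose
$\norm{Vx}>\varepsilon$. Since $2\lambda\ell\leq\varepsilon^2$ in the last
phase,
\[
 \min_iv_i^Tu\geq\frac\lambda2\norm u^2
 +\frac{\norm{Vx}^2-\varepsilon^2}{2\lambda}>0.
\]
Thus $u\ne0$, and the inequality of arithmetic and geometric means gives
\eqref{eq:margin}. The left side of \eqref{eq:margin} is at most $d_*$,
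which proves the distance estimate.

There are $O(\ell)$ phases, each with $\lambda\geq\varepsilon^2/(4\ell)$. We
check \eqref{eq:start}. All scores of $z_0$ are nonnegative, so
$\mathbf 1^Tw(z_0)\leq1$ and $\Phi(z_0)\leq F_\lambda(u)$. In the first
phase $u=0$, and \eqref{eq:start} follows from $d_*\leq1$. In a later phase,
$u=2u'$ where $u'$ satisfies \eqref{eq:gap} for the parameter $2\lambda$.
Hence $\lambda\norm u\leq2$, which gives $\norm{g_0}\leq4$ and
$\norm{z_0}\leq3/\lambda\leq R^5$. Furthermore,
\[
 F_\lambda(u)=2F_{2\lambda}(u')\leq2\ell-\frac{d_*^2}{2\lambda}.
\]
By Lemmas~\ref{lem:amortized} and~\ref{lem:step}, the phase ends within
$K+1$ steps, and its expected cost is $\Ot(NR)+R^{O(1)}$.

A run follows $O(R\ell^3)$ paths, each making $O(T)$ calls that can fail.
The probability of any failure is therefore less than $1/4$. Restart the
method if it attempts an undefined operation or exceeds four times the bound
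on its expected cost. By Markov's inequality, each attempt succeeds with
probability at least $1/2$. Since $R=\Ot(\varepsilon^{-2/5})$, the expected
bound follows.

Finally, NWP gives one of the two answers within
$\lceil\sqrt{2\log n}/\varepsilon\rceil$ updates
\cite[Theorem~4.2]{Kalantari2026}. An update takes four products and
$O(m+n)$ further operations, so it costs $O(N)$. Alternate the operations of
the two methods and return the first answer.
\end{proof}

\subsection{Comparison of complexity guarantees}
Table~\ref{tab:guarantees} places Theorem~\ref{thm:main} among the earlier
bounds. For $N\geq\varepsilon^{-c}$, the work of SWP is smaller than that of
the hybrid by a factor of at least $\varepsilon^{-3/5}$, and smaller than
that of \cite{KOS2026b} by a factor $\varepsilon^{-4/15}$, up to logarithms.
The output also solves the margin problem of \cite{KOS2026b}. Indeed,
\eqref{eq:margin} gives margin at least $d_*-\varepsilon$, and the zero
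vector does so when $\norm{Vx}\leq\varepsilon$.

\begin{table}[htbp]
\centering\small
\caption{Arithmetic work to find a separator when $d_*>\varepsilon$, with
logarithmic factors omitted. Here $s$ is the largest number of nonzero
entries in a row or column of $V$.}
\label{tab:guarantees}
\begin{tabular}{lll}
\toprule
Method & Randomized & Arithmetic work\\
\midrule
Hybrid \cite{Kalantari2026} & No & $mn/\varepsilon$\\
NWP \cite{Kalantari2026,Nemirovski2004} & No & $N/\varepsilon$\\
Row and column sampling \cite{CHW2012} & Yes & $(m+n)/\varepsilon^2$\\
Variance reduction \cite{CJST2019} & Yes & $N+\sqrt{N(m+n)}/\varepsilon$\\
Coordinate methods \cite{CJST2020} & Yes & $N+\sqrt{Ns}/\varepsilon$\\
Primal ball acceleration \cite{CJJS2024} & Yes &
 $mn+nm^{2/3}\varepsilon^{-2/3}+m\varepsilon^{-2}$\\
Interior point \cite{LeeSidford2015} & Yes & $(N+m^2)\sqrt m$\\
Interior point \cite{BLLSSSW2021} & Yes & $mn+m^{5/2}$\\
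Sketched ball acceleration \cite{KOS2026b} & Yes &
 $N\varepsilon^{-2/3}+\varepsilon^{-2}$\\
SWP (Theorem~\ref{thm:main}) & Yes & $N\varepsilon^{-2/5}+\varepsilon^{-c}$\\
\bottomrule
\end{tabular}
\end{table}

For a concrete comparison, let each point have $O(1)$ nonzero entries, let
$m=\Theta(n)$, and let some coordinate occur in a constant fraction of the
points. For large $n$, every earlier entry in the table is then of order at
least $N\varepsilon^{-2/3}$. On dense inputs, and on inputs whose
coordinates are all very rare, some of the earlier bounds are smaller than
ours.

\section{Conclusions}
\label{sec:conclusions}
The exponent $2/3$ describes the cost of spherical convex hull membership in
matrix--vector products, but not the leading term of its arithmetic cost,
even for sparse inputs. The exponent $2/5$ comes from a balance. With $h$
frequent coordinates, the paths require about $\sqrt h$ scans. Sampling the
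rare coordinates permits proximal steps of size $h^2$, and $\sqrt h$ such
steps must add up to about $\varepsilon^{-2}$.

We do not know whether $2/5$ is optimal. A bound of
$\Ot(N)+\operatorname{poly}(1/\varepsilon)$ is not excluded, nor is a
deterministic method with our leading term. Practical use of SWP would first
require a much cheaper solver for the sampled subproblems, which account for
the additive term.

\appendix
\section{Supporting proofs for the sampling routines}
\label{sec:sampling}
\subsection{Sparse estimates}
\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Write $y=\sum_j\xi_jb_j$ with stored unit vectors $b_j$, and put
$\Xi=\sum_j|\xi_j|$. If $\Xi\leq\theta$, take $\hat y=0$. Otherwise define
one trial as follows. Draw $j$ with probability $|\xi_j|/\Xi$, and then a
coordinate $k$ with probability $b_j(k)^2$. The coordinate has distribution
$p_k=\sum_j|\xi_j|b_j(k)^2/\Xi$, and the Cauchy--Schwarz inequality gives
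$y_k^2\leq\Xi^2p_k$. With probability $y_k^2/(\Xi^2p_k)$, output
$\Xi^2/y_k$ times the $k$th coordinate vector. Otherwise output zero.

Coordinate $k$ is output with probability $y_k^2/\Xi^2$. The trial therefore
has mean $y$ and is nonzero with probability $\norm y^2/\Xi^2$. Its inner
product with $a$ has second moment at most $\Xi^2\norm a^2$. Let $\hat y$ be
the average of $\lceil\Xi^2/\theta^2\rceil\leq2\Xi^2/\theta^2$ independent
trials. Each trial costs $R^{O(1)}$, because $\ell\leq R$.
\end{proof}

\subsection{Sampled gradient steps}
\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $\beta\leq\mu/(4M^2)$, and let $\theta$ bound the bias. A step replaces
$y$ by the projection $y^+$ of $y-\beta\hat g$ onto $\mathcal K$. The point
$y^*$ is the projection of $y^*-\beta\nabla F(y^*)$. Put $\Delta=y-y^*$ and
$\xi=\hat g-\nabla F(y)$. Projection is nonexpansive, so
\[
 \|y^+-y^*\|^2\leq(1-2\beta\mu+2\beta^2M^2)\norm\Delta^2
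 -2\beta\Delta^T\xi+2\beta^2M^2.
\]
Using $2\theta\norm\Delta\leq\mu\norm\Delta^2+\theta^2/\mu$, we obtain
\[
 \E\|y^+-y^*\|^2\leq(1-\beta\mu/2)\norm\Delta^2+\beta\theta^2/\mu+2\beta^2M^2.
\]
After $k$ steps from $y_0$, the mean squared error is at most
\[
 (1-\beta\mu/2)^k\norm{y_0-y^*}^2+2\theta^2/\mu^2+4\beta M^2/\mu.
\]
Suitable $1/\beta$, $1/\theta$, and $k$ of size $R^{O(1)}$ make this at most
$\zeta^2R^{-20}$. Markov's inequality proves the first claim. With $\theta$
replaced by $M$, the same recursion holds without expectations. This bounds
all iterates.
\end{proof}

\end{document}
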